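# Combined Tractability of Datalog with Sparse Guards on Monadically Dependent Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Bourhis, Monet, and Senellart showed that a clique-guarded stratified Datalog program $P$ of bounded rule size can be evaluated on an instance $I$ of bounded treewidth in time $O(|P|\cdot|I|)$. We replace bounded treewidth by monadic dependence, over any fixed signature. For such programs with at most $k$ variables per rule, and for every $\varepsilon>0$, we give a deterministic algorithm that runs in time $O(|I|+d^{3k^2}\cdot|P|\cdot n^{1+\varepsilon})$. Here $n$ is the number of elements, and $d\geq1$ bounds the degeneracy of the relations used as guards. The other relations may be dense, and no decomposition is needed. The factor in $d$ disappears for monadic programs and for nowhere dense guards. The algorithm also computes provenance with respect to the facts of the guard relations. Last, we show that the dependence on $d$ cannot be removed in general, and that evaluation is W[1]-hard on the colorings of any hereditary graph class that is not monadically dependent.

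## 1 Introduction

The cost of evaluating a recursive query depends on both the program and the database. In general it is prohibitive, as Datalog is EXPTIME-complete in combined complexity. Efficient algorithms must therefore restrict their input.

Amarilli, Bourhis, Monet, and Senellart [1] restrict both the program and the instance. Their main theorem evaluates a program $P$ of *intensional-clique-guarded Datalog* (ICG-Datalog) on an instance $I$ in time $O(|P|\cdot|I|)$, when the rule size and the treewidth are bounded. The journal version [2] proves the same bound for *clique-frontier-guarded Datalog* (CFG-Datalog). Both proofs run an automaton on a tree decomposition. They do not apply to a grid, or even to a tree that is stored with its descendant relation.

This raises the question that we study here: *How far can the restriction on instances be relaxed, while keeping the cost close to $|P|\cdot|I|$?* We consider *monadically dependent* classes, namely, those in which no first-order formula can encode all graphs, even with the help of colors. They include all nowhere dense classes and all classes of bounded twin-width.

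Our first contribution is an evaluation algorithm for every such class, over any fixed signature (Theorem 2). For clique-guarded programs with at most $k$ variables per rule, it runs in time
$$O\big(|I|+d^{3k^2}\cdot|P|\cdot n^{1+\varepsilon}\big),$$
where $n$ is the number of elements and $d\geq1$ bounds the degeneracy of the relations that serve as guards. For monadic programs, and whenever the guards are nowhere dense, this becomes $O(|I|+|P|\cdot n^{1+\varepsilon})$. The size of the program then multiplies only the number of elements, up to the factor $n^\varepsilon$. On dense instances, this is less than the bilinear bound for large programs.

On treelike instances, the general bound loses a factor $n^\varepsilon$ against [1, 2]. For ICG-Datalog, the same construction avoids this loss and gives back the theorem of [1] (Proposition 5). For CFG-Datalog on treelike instances, the bound of [2] remains sharper.

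Our second contribution is the structural result behind the algorithm (Theorem 9). On a monadically dependent class, each relation and its complement are unions of $O(n^\varepsilon)$ *cells*, which are conjunctions of unary conditions and of equalities between definable unary functions. This holds in every arity, and the cells can be computed in time $O(|I|+n^{1+\varepsilon})$. Cells take the place of tree automata: we compile them to monotone circuits, which we assemble into the cyclic circuits of [1].

Third, we show that both hypotheses are needed. With dense guards, no fixed polynomial bound holds, even on a monadically dependent class. Without monadic dependence, evaluation is W[1]-hard on the colorings of any hereditary graph class, already for programs with a single rule.

**Outline.** Section 2 fixes notation, and Section 3 reviews earlier work. We state the main theorem and its consequences in Section 4. We compile relations to cells in Section 5, and cells to provenance cycluits in Section 6. Section 7 presents the lower bounds. Complete proofs are in the appendix.

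## 2 Preliminaries

We fix a relational signature $\sigma$. An *instance* $I$ is a finite set of $\sigma$-facts, and $|I|$ is their number. We write $D$ for its active domain, and assume that $D=\{1,\dots,n\}$ with $n\geq2$. Algorithms run on a word RAM, so that tuples over $D$ can be radix-sorted in linear time. Logarithms are in base 2.

**Programs.** We consider constant-free Datalog programs with stratified negation and a nullary predicate Goal [3]. We also allow negated extensional atoms. Variables range over the active domain. We write $|P|$ for the length of $P$, and $I\models P$ when Goal is derived. The *width* of $P$ is the largest number of distinct variables in a rule. It is at most the body size used in [1].

**Sparse graphs.** A graph has *degeneracy* at most $d$ if its vertices can be ordered so that each has at most $d$ later neighbors. An optimal order can be found in linear time. A graph class is *nowhere dense* if, for every $r$, the $r$-subdivision of some clique is not a subgraph of any member. In such a class, every subgraph with $v$ vertices has $O(v^{1+\eta})$ edges, for every $\eta>0$ [21].

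**Monadic dependence.** A relation on $D$ is *$q$-definable* if a first-order formula of length at most $q$ defines it in some expansion of $I$ by unary predicates. A partial function is $q$-definable if its graph is. A class $\mathcal C$ of instances is *monadically dependent* [6] if, for every $q$, the $q$-definable relations of its instances have bounded VC-dimension, however their coordinates are split into two groups.

Nowhere dense graph classes are monadically dependent [4], and so are classes of instances with nowhere dense Gaifman graphs [10]. Dense examples include the classes of bounded twin-width [9].

## 3 Existing Approaches

We review two lines of work. The first handles recursion on restricted instances, and the second handles much more general instances without recursion.

### 3.1 Recursive Queries on Treelike Instances

Gottlob, Pichler, and Wei [18] evaluate quasi-guarded Datalog in bilinear time, with programs that refer to a tree decomposition. The languages of [1, 2] refer only to the instance, and Theorem 24 of [2] is the closest result to ours that we know. From these two papers we take the guardedness conditions and the use of stratified cyclic circuits.

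### 3.2 First-Order Queries on Larger Classes

First-order model checking takes linear time on classes of bounded expansion [16], and almost linear time on nowhere dense classes [19]. Toruńczyk [22] compiles queries to circuits on classes of bounded expansion. Our elimination of variables from cells follows the functional quantifier elimination of [16, 25].

Monadically dependent graph classes have almost linear neighborhood complexity [12]. A second proof [24] uses uniform definability of types over finite sets, and we follow that route for the higher-arity version that we need. Dreier, Mählmann, Pilipczuk, and Toruńczyk [13] proved that these classes have almost bounded merge-width, with decompositions computable in nearly cubic time. Dreier, Mählmann, and Toruńczyk [14] then showed that first-order model checking is fixed-parameter tractable on them.

We also use the idea of repeatedly merging vertices with similar neighborhoods. It underlies signed tree models [8] and the near-linear-time algorithm of Dreier and Kuske [11] for Welzl orders.

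### 3.3 Recursive Queries on Larger Classes

Calling a model checker at each round of a fixpoint computation is too slow, because even a monadic program can need $\Omega(|P|\cdot n)$ rounds. We instead compile each rule body once, to a small monotone circuit that is correct for all values of the intensional predicates. To do this within our time bound, we need a merging procedure that is deterministic, is linear in the number of facts, and works in every arity.

## 4 Guarded Datalog on Monadically Dependent Instances

On a treelike instance, any relation can serve as a guard. Our instances may be dense, so we record which relations play this role.

**Definition 1.** Let $\Gamma\subseteq\sigma$. A stratified program is *$\Gamma$-guarded* if at least one of the following conditions holds:

1. In every rule, any two distinct variables of an intensional body literal occur together in a positive body atom over $\Gamma$.
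2. In every rule, any two distinct variables of the head occur together in a positive body atom that is intensional or over $\Gamma$.

The *guard graph* of $I$ has vertex set $D$, and joins two distinct elements when they occur together in a fact over $\Gamma$.

For $\Gamma=\sigma$, the first condition covers ICG-Datalog and the second covers CFG-Datalog. Monadic programs are $\emptyset$-guarded. Relations outside $\Gamma$ can be used freely in rule bodies, with or without negation. We can now state our main result.

**Theorem 2.** *Fix a monadically dependent class $\mathcal C$ of $\sigma$-instances, a set $\Gamma\subseteq\sigma$, an integer $k\geq1$, and $\varepsilon>0$. Given an instance $I\in\mathcal C$ with $n$ elements and a $\Gamma$-guarded program $P$ of width at most $k$, we can decide whether $I\models P$ deterministically in time*
$$O\big(|I|+d^{3k^2}\cdot|P|\cdot n^{1+\varepsilon}\big),$$
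*where $d\geq1$ is any bound on the degeneracy of the guard graph of $I$.*

The hidden constant depends only on $\sigma$, $\mathcal C$, $k$, and $\varepsilon$. In particular, it does not depend on the number of rules, predicates, or strata. We give no explicit bound on it. The theorem is proved in the next two sections, and we first draw its consequences.

**Sparse guards.** If $\Gamma=\emptyset$, we can take $d=1$. If the guard graphs are nowhere dense, we can take $d=O(n^\eta)$ for any $\eta>0$. Hence:

**Corollary 3.** *For fixed width and every $\varepsilon>0$, evaluation takes time $O(|I|+|P|\cdot n^{1+\varepsilon})$ in each of the following cases:*

1. *stratified monadic programs, on any monadically dependent class;*
2. *$\Gamma$-guarded programs, on any monadically dependent class whose guard graphs are nowhere dense;*
3. *ICG-Datalog and CFG-Datalog programs, on any class whose Gaifman graphs are nowhere dense.*

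**Example 4.** Consider ordered trees with five relations: child, next sibling, descendant, document order, and the ternary relation of lowest common ancestor. These relations are definable in monadic second-order logic over trees, so the class is monadically dependent. Each instance has treewidth $n-1$ and $\Theta(n^2)$ facts. Programs of bounded width that are guarded by child and next sibling can be evaluated in time $O(n^2+|P|\cdot n^{1+\varepsilon})$.

**Treelike instances.** A tree decomposition lets us skip every step of the construction that costs a factor $n^\varepsilon$. This gives another proof of the main theorem of [1].

**Proposition 5.** *For fixed $k$ and $w$, an ICG-Datalog program $P$ of width at most $k$, with no negated extensional atoms as in [1], can be evaluated on an instance $I$ of treewidth at most $w$ in time $O(|P|\cdot|I|)$.*

## 5 Compilation to Cells

In this section and the next, $I$ belongs to a fixed monadically dependent class $\mathcal C$.

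**Definability.** We write *definable* for $q$-definable with $q$ independent of $I$. A statement about definable objects thus means the following: for each bound $q$ on its inputs, there is a bound $q'$ on its outputs. Both $q'$ and the hidden constants may depend on $\mathcal C$, on $q$, and on the fixed parameters of the statement.

Every subset of $D$ is definable, and definability survives a bounded number of first-order operations, such as compositions and restrictions. Formulas are used only in the analysis. The algorithms receive relations as lists and functions as tables.

We use monadic dependence through two lemmas. The first says that a tuple of definable functions has a key, once its domain is split into a few classes.

**Lemma 6.** *Fix $m\geq1$ and $\eta>0$. Let $f_1,\dots,f_m:Y\to S$ be definable functions, with $Y,S\subseteq D$. In time $O(n^{1+\eta})$, we can partition $Y$ into $O(|S|^\eta)$ classes, and compute for each class an index $s$ and definable partial functions $e_1,\dots,e_m$ such that $f_l(y)=e_l(f_s(y))$ for all $l$ and all $y$ in the class.*

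For $R\subseteq D^r$ with $r\geq2$, the *$R$-trace* of an element $u$ on a set $S\subseteq D$ is $\{\mathbf y\in S^{r-1}\mid R(u,\mathbf y)\}$. The second lemma is due to [12] in the case of graphs.

**Lemma 7.** *Fix $\eta>0$. A definable relation has $O(1+|S|^{1+\eta})$ distinct traces on any set $S$.*

**Cells.** We now define the target of the compilation.

**Definition 8.** A *cell* is a subset of $D^r$ given by conditions $x_i\in U_i$, for arbitrary sets $U_i\subseteq D$, and by boundedly many equalities $f(x_i)=g(x_j)$, for definable partial functions $f$ and $g$. An equality requires both of its sides to be defined. A *cover* for $R\subseteq D^r$ is a list of cells with union $D^r$, each of which is correctly marked as contained in $R$ or as disjoint from $R$.

A cell is stored in $O(n)$ words. Cells are closed under bounded intersections, and under substitution of terms $f(x_i)$ for variables, with $f$ definable. Our main technical result is the following.

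**Theorem 9.** *Fix $r\geq1$ and $\varepsilon>0$. Given a definable relation $R\subseteq D^r$, we can compute a cover for $R$ with $O(n^\varepsilon)$ cells in time $O(|R|+n^{1+\varepsilon})$.*

The proof has two ingredients. The first shrinks one coordinate of $R$, and describes all the resulting errors by unary functions. In expressions $t^{O(1)}$, the exponent depends only on $r$.

**Lemma 10.** *Fix $r\geq2$ and $0<\gamma<1$. Let $n$ be sufficiently large, and let $t=\lceil n^\gamma\rceil$. Let $R\subseteq A_1\times\dots\times A_r$ be definable, where $a=|A_1|=\max_j|A_j|\geq t^3$. In time $O(|R|+n\,t^{O(1)})$, we can compute:*

- *a definable function $\pi:A_1\to A_1$ with $|\pi(A_1)|\leq a/\sqrt t$;*
- *for each $j\geq2$, a set $F_j$ of $t^{O(1)}$ definable partial functions with pairwise disjoint graphs.*

*They satisfy the following property: if $u\in A_1$, and exactly one of $R(u,y_2,\dots,y_r)$ and $R(\pi(u),y_2,\dots,y_r)$ holds, then $y_j=f(u)$ for some $j\geq2$ and some $f\in F_j$.*

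The second ingredient certifies that no error occurs during several shrinking steps. It is essential that its exponents do not depend on the number $L$ of steps.

**Lemma 11.** *Fix $L$. Let $\pi^0,\dots,\pi^{L-1}:D\to D$ be definable, and put $\alpha^0=\mathrm{id}$ and $\alpha^{h+1}=\pi^h\circ\alpha^h$. Let $\Phi_0,\dots,\Phi_L$ be sets of at most $N$ definable partial functions, with $N\geq1$. Then*
$$Z=\{(x,y)\mid \text{there are no } h \text{ and } g\in\Phi_h \text{ with } \alpha^h(y)=g(x)\}$$
*is a union of $O(N^4\log^3n)$ cells, which can be computed in time $O(nN^5\log^3n)$.*

*Proof sketch of Theorem 9.* We apply Lemma 10 a bounded number of times, until all coordinates range over small sets. We follow each tuple through these steps. If it never meets an error function, its truth value can be read from the final small relation. Otherwise, at the first step where it meets one, some coordinate becomes a function of another, and we use induction on the arity. Lemma 11 expresses with few cells that a given step is the first such step. ∎

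## 6 Provenance Cycluits

Following [1], a *stratified cycluit* is a Boolean circuit that may have cycles, provided that no cycle passes through a NOT-gate. It is evaluated stratum by stratum, taking least fixpoints, and this can be done in linear time [1, Section 7].

**From cells to circuits.** Existential quantification over a cell has a small monotone circuit.

**Proposition 12.** *Fix $k\geq1$ and $\varepsilon>0$. Given a cell $K\subseteq D^k$, we can build in time $O(n^{1+\varepsilon})$ an acyclic monotone circuit with inputs $X_i(a)$, for $i\leq k$ and $a\in D$, and with outputs*
$$\mathrm{Out}(a)=\bigvee_{\mathbf x\in K,\ x_1=a}\ \bigwedge_{i=1}^k X_i(x_i)\qquad(a\in D).$$

**Building provenance cycluits.** The *$\Gamma$-provenance* of $P$ on $I$ is the Boolean function whose variables are the $\Gamma$-facts of $I$, and which tells whether $P$ holds after deleting the facts that are set to 0. For $\Gamma=\sigma$, this is the provenance of [1]. Unary relations can always be added to $\Gamma$, as they do not change the guard graph.

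**Theorem 13.** *Under the hypotheses of Theorem 2, and within its time bound, we can build a stratified cycluit that captures the $\Gamma$-provenance of $P$ on $I$.*

*Proof sketch.* The only intensional facts that matter are those on cliques of the guard graph. We cover $D^k$ by cells on which the atoms outside $\Gamma$ have fixed truth values, and on which each clique is a function of one of its elements. On such a cell, every remaining literal depends on a single variable, so Proposition 12 applies. We then wire the outputs back to the gates of the head facts. ∎

Theorem 2 follows by evaluating this cycluit with all inputs set to 1.

## 7 Lower Bounds

We now examine the hypotheses of Theorem 2. Note first that the product $|P|\cdot n$ cannot be improved to $(|P|\cdot n)^{1-\delta}$ under the strong exponential time hypothesis. Indeed, monadic programs of width 2 on paths express regular expression matching, for which this bound is known [5].

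**Dense guards.** The dependence on $d$ cannot be dropped, and this needs no complexity assumption.

**Proposition 14.** *There is a monadically dependent class $\mathcal C$ such that, for every $c$, some fixed $\sigma$-guarded program cannot be evaluated on $\mathcal C$ in time $O(|I|^c)$.*

**Other graph classes.** A graph class is *hereditary* if it is closed under induced subgraphs. A *coloring* of a graph is an expansion by unary predicates.

**Theorem 15.** *Let $\mathcal G$ be a hereditary graph class that is not monadically dependent. For some fixed number of unary predicates, evaluation on the colorings of graphs in $\mathcal G$ is W[1]-hard when parameterized by $|P|$. This holds already for programs with a single rule, whose head is Goal and whose body consists of extensional literals.*

These programs are $\emptyset$-guarded. Thus, for stratified monadic programs on the colorings of a hereditary graph class, either Corollary 3 applies or evaluation is W[1]-hard. The proof uses the unavoidable induced subgraphs of Dreier, Mählmann, and Toruńczyk [15], who derived from them the hardness of full first-order logic.

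## 8 Conclusion

We have extended the combined tractability of clique-guarded Datalog from bounded treewidth to all monadically dependent classes, for programs of bounded width with sparse guards. The extension costs a factor $n^\varepsilon$, and the number of facts contributes only an additive term. The main tool is a cover of each relation by few cells, which is computed directly from its list of tuples.

We do not know whether the factor $n^\varepsilon$ can be removed on dense classes such as those of bounded twin-width. We also leave open the extension of Theorem 15 to signatures of higher arity.

## A Proofs for Section 5 (Compilation to Cells)

We will use a standard separating family.

**Lemma 16.** *For every $s\geq1$, there is an explicit family $\mathcal U_s$ of $O((s\log n)^3)$ subsets of $D$ with the following property. For every $a\in D$ and every $Z\subseteq D\setminus\{a\}$ with $|Z|\leq s$, some member contains $a$ and avoids $Z$. Such a member can be found in time $O((s\log n)^3)$.*

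*Proof.* Take the residue classes modulo each of the first $\lfloor s\log n\rfloor+1$ primes. The positive integer $\prod_{z\in Z}|a-z|$ is at most $n^s$, so one of these primes does not divide it. The class of $a$ modulo that prime avoids $Z$. ∎

### A.1 Keys and traces

*Proof of Lemma 6.* For two definable functions $f,g$ on $Y$, let $H_{f,g}$ be the graph with edges $\{f(y),g(y)\}$, for $y\in Y$ with $f(y)\neq g(y)$. Every subgraph of $H_{f,g}$ has a definable edge relation, with a uniform bound on the formula, because a unary predicate can select the relevant elements $y$.

Let $\mathcal H$ be the class of all these subgraphs, over all $I\in\mathcal C$ and all $q$-definable $f,g$. Suppose that $\mathcal H$ is not nowhere dense. As it is closed under subgraphs, it then contains the $r$-subdivision of every graph, for some $r$. In an $r$-subdivision, two original vertices are at distance $r+1$ exactly when they were adjacent. Hence every graph is definable in $\mathcal C$ by a formula of bounded length, which contradicts monadic dependence.

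Thus $\mathcal H$ is nowhere dense, and the graph $\bigcup_{l,l'}H_{f_l,f_{l'}}$ on $S$ has degeneracy $\delta=O(|S|^{\eta/m})$. Compute a degeneracy order. Let the *list* of a vertex consist of that vertex followed by its later neighbors.

For $y\in Y$, choose $s$ so that $f_s(y)$ is the earliest of $f_1(y),\dots,f_m(y)$. Each $f_l(y)$ then occurs in the list of $f_s(y)$. Classify $y$ by $s$ and by these $m$ positions. This gives at most $m(\delta+1)^m=O(|S|^\eta)$ classes.

On a class $Y'$, the value $f_s(y)$ determines $f_l(y)$. So $e_l=\{(f_s(y),f_l(y))\mid y\in Y'\}$ is a partial function, and it is definable with a predicate for $Y'$. The partition is computed in time $O(n)$, and each table takes time $O(n)$. ∎

For Lemma 7, we use the following theorem of Eshel and Kaplan [17, Theorem 14]. Suppose that $\varphi(x;\mathbf y)$ has bounded VC-dimension in the models of a theory, which need not be complete. Then there is a formula $\theta(\mathbf y;\mathbf z)$ with this property: in every model, for every element $u$ and every finite set $Y$ of at least two tuples, some concatenation $\mathbf c$ of tuples of $Y$ satisfies $\varphi(u;\mathbf y)\leftrightarrow\theta(\mathbf y;\mathbf c)$ for all $\mathbf y\in Y$.

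*Proof of Lemma 7.* We may assume that $|S|\geq2$. Up to renaming, there are finitely many formulas of length at most $q$, so we may fix the formula $\varphi$ that defines the relation. A bound on its VC-dimension is a first-order statement. The theorem above therefore applies to the common theory of the unary expansions of the instances of $\mathcal C$.

Let $m=|\mathbf z|$. Call $\mathbf c\in S^m$ a *code* of $u$ if $\varphi(u;\mathbf y)\leftrightarrow\theta(\mathbf y;\mathbf c)$ for all $\mathbf y\in S^{r-1}$. Every element has a code, elements with different traces have no common code, and the relation "$\mathbf c$ is a code of $u$" is definable.

We select codes definably, by isolation in the style of [23]. Let $B_0$ contain one element of each trace. We construct sets $B_0\supseteq\dots\supseteq B_m$ and definable functions $f_j:B_j\to S$ such that $(f_1(u),\dots,f_j(u))$ extends to a code of $u$, for every $u\in B_j$.

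For $u\in B_{j-1}$, let $Z_u\subseteq S$ be the nonempty set of possible $j$-th entries. Choose $h$ uniformly in $\{1,\dots,\lceil\log|S|\rceil+1\}$, and put each element of $S$ in a set $U$ independently with probability $p=2^{-h}$. When $h=\lceil\log|Z_u|\rceil+1$, we have $1/4<p|Z_u|\leq1/2$, so that
$$\Pr\big[|Z_u\cap U|=1\big]\geq p|Z_u|\,(1-p|Z_u|)\geq1/8.$$
Hence some $U$ satisfies $|Z_u\cap U|=1$ for a fraction $\Omega(1/\log|S|)$ of the elements $u\in B_{j-1}$. Let $B_j$ be the set of these elements, and let $f_j(u)$ be the unique member of $Z_u\cap U$. This function is definable with predicates for $U$ and $B_j$.

The tuples $(f_1(u),\dots,f_m(u))$, for $u\in B_m$, are distinct. So each class given by Lemma 6, applied with $\eta/2$, has at most $|S|$ elements. We get $|B_m|=O(|S|^{1+\eta/2})$, and hence $|B_0|=O(|S|^{1+\eta/2}\log^m|S|)=O(|S|^{1+\eta})$. ∎

### A.2 Shrinking one coordinate

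*Proof of Lemma 10.* Put $\lambda=t^{1/5}$ and $T=t^{3r}$. We have $\log n=O(\lambda)$. By Lemma 7 with $\eta=\gamma/5$,

$$\text{a definable relation has } O(\lambda(1+|S|)) \text{ traces on any set } S. \tag{1}$$

Call the elements of $A_1$ *rows*, and the tuples of $A_2\times\dots\times A_r$ *columns*. The *support* of a column $\mathbf y$ is $\{u\mid R(u,\mathbf y)\}$.

Given a partition of the rows, a column divides each class into the part inside its support and the part outside. The rows in the smaller part are its *minority rows*. In case of a tie, we take the inside part. The *weight* of the column is its total number of minority rows.

The weight is at most the size of the support. It cannot increase when the partition is refined, because $\min(b,c)+\min(b',c')\leq\min(b+b',c+c')$. The minority rows can be listed in time linear in the support, since a class must be scanned only when more than half of it lies in the support.

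**Step 1: making all weights small.** Start with a single class, and scan the columns with nonempty support. Whenever the current column has weight greater than $t$, *select* it and split every class by its support. This at least halves the class of each minority row. Hence at most $(a\log a)/t$ columns are selected.

Let $S_0$ be the set of entries of the selected columns, so that $1+|S_0|=O(\lambda a/t)$. In a second scan, split the classes by every column in $S_0^{r-1}$. Both scans take time $O(|R|+n)$ by partition refinement.

From now on, we use the resulting partition. All columns have weight at most $t$. Two rows are in the same class exactly when they have the same $R$-trace on $S_0$. Thus the partition is definable, and by (1) it has $O(\lambda^2a/t)$ classes.

**Step 2: good and bad rows.** Let $H_u$ be the set of columns for which $u$ is a minority row. We have $\sum_u|H_u|\leq|R|$. Call two columns *disjoint* if they differ in every position. Greedily compute a maximal set $M_u\subseteq H_u$ of pairwise disjoint columns. The row $u$ is *bad* if $|M_u|\geq T$, and *good* otherwise. All this takes time $O(|R|+n)$.

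We claim that there are $O(\lambda^2a/t)$ bad rows. The sets used to prove this claim are not computed.

For each $j\geq2$, sample the elements of $A_j$ with probability $t^{-3}$, making all choices independently. For a bad row $u$, the probability that no column of $M_u$ is sampled in all its positions is at most
$$(1-t^{-3(r-1)})^T\leq e^{-t^3}<1/(2n),$$
for large $n$. By Markov's inequality, at most $2ra/t^3$ elements are sampled with probability at least $1/2$. So there is a set $S$, with $1+|S|=O(a/t^3)$, such that every bad row $u$ is a minority row for some column $\mathbf y_u\in S^{r-1}$.

Let $\kappa$ be the number of classes that contain a bad row. In each such class, pick one bad row $u$, and pick a row $u'$ that is not a minority row for $\mathbf y_u$. Define $R'(u,\mathbf y)$ to hold when $u$ is a picked bad row and exactly one of $R(u,\mathbf y)$ and $R(u',\mathbf y)$ holds. The relation $R'$ is definable: we mark the two kinds of picked rows, and match them through the definable partition.

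Every picked bad row has a nonempty $R'$-trace on $S$. Moreover, if $R'(u,\mathbf y)$ holds, then the class of $u$ contains a minority row for $\mathbf y$. So each column belongs to the $R'$-trace of at most $t$ picked rows, and at most $t$ picked rows share a trace. By (1),
$$\kappa\leq t\cdot O(\lambda a/t^3)=O(\lambda a/t^2).$$

Each class is constant on the columns of $S_0^{r-1}$, and distinct classes differ on one of them. By successive splitting, at most $\kappa$ such columns suffice to distinguish our $\kappa$ classes. Add their entries to $S$, which gives a set $S'$ with $1+|S'|=O(\lambda a/t^2)$.

Now let $u$ be any bad row. All bad rows with the same $R$-trace on $S'$ as $u$ lie in the class of $u$, and agree with $u$ on $\mathbf y_u$. They are therefore minority rows for $\mathbf y_u$, and there are at most $t$ of them. By (1), the number of bad rows is at most $t\cdot O(\lambda^2a/t^2)$, which proves the claim.

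**Step 3: the function $\pi$.** In each class that contains a good row, choose as representative a good row $v$ that minimizes $|H_v|$. Let $\pi$ map each good row to its representative, and fix each bad row. This function is definable with predicates for the representatives and the bad rows. For large $n$, we have
$$|\pi(A_1)|=O(\lambda^2a/t)=O(a\,t^{-3/5}),\qquad\text{so that}\qquad|\pi(A_1)|\leq a/\sqrt t.$$

Let $\Delta_u$ be the set of columns on which $u$ and $\pi(u)$ differ. The relation $\mathbf y\in\Delta_u$ is definable. For a bad row, $\Delta_u$ is empty. For a good row, it is the symmetric difference of $H_u$ and $H_{\pi(u)}$. As $|H_{\pi(u)}|\leq|H_u|$, all these sets can be computed in total time $O(|R|+n)$.

**Step 4: the error functions.** Say that a pair $(j,v)$ *hits* a column $\mathbf y$ if $y_j=v$. Let $u$ be good. By maximality of $M_u$ and $M_{\pi(u)}$, the pairs that occur in their columns hit every column of $\Delta_u$. There are at most $2rT$ such pairs.

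Prune them to an inclusion-minimal hitting set $X_u$. Keeping one counter per column, this takes time $O(|\Delta_u|+T)$. It also yields, for each $(j,v)\in X_u$, a column $\mathbf e\in\Delta_u$ that is hit by $(j,v)$ and by no other pair of $X_u$.

Fix such a pair $(j,v)$ and its column $\mathbf e$. For each position $l\geq2$, Lemma 16 gives a set $U_l\in\mathcal U_{2rT}$ that contains $e_l$ and avoids
$$\{v'\mid (l,v')\in X_u\setminus\{(j,v)\}\}.$$
The set $\Delta_u\cap(U_2\times\dots\times U_r)$ contains $\mathbf e$. Each of its columns is hit by a pair of $X_u$, and this pair can only be $(j,v)$. Hence
$$\{y_j\mid\mathbf y\in\Delta_u\cap(U_2\times\dots\times U_r)\}=\{v\}. \tag{2}$$

For each $j$, group the pairs $(u,v)$ with $(j,v)\in X_u$ according to the chosen tuple $(U_2,\dots,U_r)$. By (2), each group is the graph of a partial function, and this function is definable with predicates for its domain and for the sets $U_l$. Let $F_j$ be the set of these functions.

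Their graphs are disjoint, and $|F_j|\leq|\mathcal U_{2rT}|^{r-1}=t^{O(1)}$. The required property holds because $X_u$ hits every column of $\Delta_u$. This step takes time $O(|R|+n\,t^{O(1)})$. ∎

### A.3 Building covers

*Proof of Lemma 11.* Let $\Phi_h^*$ consist of the functions $\pi^{h-1}\circ\dots\circ\pi^{h'}\circ g$, for $h'\leq h$ and $g\in\Phi_{h'}$. For $h'=h$, this function is $g$ itself. Let $W_h(x)$ be the set of their values at $x$. Its size is at most $s=(L+1)N$. By construction,
$$\alpha^h(y)\in W_h(x)\ \Longrightarrow\ \alpha^{h+1}(y)\in W_{h+1}(x). \tag{3}$$

For $U\in\mathcal U_s$, let $\mathrm{Sep}(h,U)$ be the condition that $\alpha^h(y)\in U$ and $W_h(x)\cap U=\emptyset$. It consists of one unary condition on $y$ and one on $x$. By Lemma 16, we have $\alpha^h(y)\notin W_h(x)$ exactly when $\mathrm{Sep}(h,U)$ holds for some $U$.

We use the cells $\mathrm{Sep}(L,U)$, for $U\in\mathcal U_s$. In addition, for each $h\leq L$, $g\in\Phi_h^*$, and $U\in\mathcal U_s$, we use the cell given by three conditions:

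1. $\mathrm{Sep}(h-1,U)$, which is omitted if $h=0$;
2. $\alpha^h(y)=g(x)$;
3. for every $h'\geq h$, no function of $\Phi_{h'}$ maps $x$ to $(\pi^{h'-1}\circ\dots\circ\pi^h)(g(x))$.

The last condition is a unary condition on $x$.

These cells are contained in $Z$. For $\mathrm{Sep}(L,U)$, this follows from (3). For the others, condition 1 and (3) exclude a forbidden equality at the levels below $h$, while conditions 2 and 3 exclude one at the remaining levels.

Conversely, let $(x,y)\in Z$. If $\alpha^L(y)\notin W_L(x)$, then the pair lies in a cell of the first kind. Otherwise, take the least $h$ with $\alpha^h(y)\in W_h(x)$. Conditions 1 and 2 then hold for suitable $U$ and $g$, and condition 3 holds because $(x,y)\in Z$.

There are $O(N|\mathcal U_s|)$ cells, and each is computed in time $O(nN)$. ∎

*Proof of Theorem 9.* We use induction on $r$. For $r=1$, the cells $R$ and $D\setminus R$ suffice. Let $r\geq2$ and $t=\lceil n^\gamma\rceil$, where $\gamma$ will depend only on $r$ and $\varepsilon$. If $n$ is below the constant threshold needed for Lemma 10, we use one cell per tuple.

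**Shrinking.** Start with $A_j^0=D$ for all $j$. At step $\ell$, if all the sets $A_j^\ell$ have fewer than $t^3$ elements, stop and put $L=\ell$. Otherwise, let $i=i(\ell)$ be the index of a largest one. Apply Lemma 10 to $R\cap\prod_jA_j^\ell$, with coordinate $i$ in the role of the first coordinate. The length of a formula for this relation is bounded independently of $\ell$.

We obtain a function $\pi_i^\ell$, which we extend by the identity to all of $D$, and sets $F_j^\ell$ for $j\neq i$. Put $\pi_j^\ell=\mathrm{id}$ for $j\neq i$, and $A_j^{\ell+1}=\pi_j^\ell(A_j^\ell)$ for all $j$. Each step divides the size of one set by at least $n^{\gamma/2}$, so $L\leq2r/\gamma$.

Let $\alpha_j^\ell=\pi_j^{\ell-1}\circ\dots\circ\pi_j^0$. These functions are definable, because $L$ is bounded. For $\mathbf x\in D^r$, write $\mathbf x^\ell=(\alpha_1^\ell(x_1),\dots,\alpha_r^\ell(x_r))$. Say that $\mathbf x$ *collides* at step $\ell$ if $x_j^\ell=f(x_{i(\ell)}^\ell)$ for some $j\neq i(\ell)$ and $f\in F_j^\ell$. Let $Z_\ell$ be the set of tuples that do not collide before step $\ell$. By Lemma 10,
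$$R(\mathbf x)\iff R(\mathbf x^\ell)\qquad\text{for all }\mathbf x\in Z_\ell. \tag{4}$$

The set $Z_\ell$ is an intersection of binary conditions, one for each ordered pair $(i,j)$ of distinct coordinates. Each has the form of Lemma 11, with $x=x_i$, $y=x_j$, and $\pi^h=\pi_j^h$. We take $\Phi_h=\{f\circ\alpha_i^h\mid f\in F_j^h\}$ when $h<\ell$ and $i(h)=i$, and $\Phi_h=\emptyset$ otherwise. Hence $Z_\ell$ is a union of $O(t^{O(1)})$ cells, with an exponent that depends only on $r$.

**Tuples that never collide.** For each of the fewer than $t^{3r}$ tuples $\mathbf z\in\prod_jA_j^L$, intersect the cells of $Z_L$ with the unary conditions $\mathbf x^L=\mathbf z$. By (4), we can mark the resulting cells according to whether $R(\mathbf z)$ holds.

**Tuples that collide.** Fix $\ell<L$, $i=i(\ell)$, $j\neq i$, and $f\in F_j^\ell$. Let $R_f\subseteq D^{r-1}$ be obtained by taking the tuples $\mathbf z\in R$ with $z_j=f(z_i)$, and deleting their $j$-th coordinate. This relation is definable. For fixed $\ell$ and $j$, the graphs of the functions are disjoint, so $\sum_f|R_f|\leq|R|$. By sorting on $(z_i,z_j)$, we compute all these relations in time $O(|R|+n\,t^{O(1)})$.

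By induction, compute a cover for $R_f$ with $O(n^{\varepsilon/2})$ cells. For each cell $K$ of this cover, intersect the cells of $Z_\ell$ with the conditions
$$x_j^\ell=f(x_i^\ell)\qquad\text{and}\qquad(x_l^\ell)_{l\neq j}\in K.$$
The results are cells. On each of them, (4) shows that $R(\mathbf x)$ is equivalent to $R_f((x_l^\ell)_{l\neq j})$, so we give them the mark of $K$. Every tuple that collides lies in such a cell, as we see by taking its first collision.

**Cost.** For some $c$ that depends only on $r$, we have built $O(t^cn^{\varepsilon/2})$ cells in time $O(|R|+t^cn^{1+\varepsilon/2})$. It suffices to choose $\gamma<\min(1,\varepsilon/(2c))$. ∎

## B Proofs for Section 6 (Provenance Cycluits)

### B.1 From cells to circuits

*Proof of Proposition 12.* We absorb each equality that involves only one variable into the unary condition on that variable. We then use induction on $k$. For $k=1$, the output $\mathrm{Out}(a)$ is $X_1(a)$ if $a\in U_1$, and 0 otherwise.

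For $k\geq2$, write the equalities that involve $x_k$ as $f_l(x_k)=g_l(x_{i_l})$, for $1\leq l\leq m$, where $i_l<k$. If $m=0$, we conjoin the single gate $\bigvee_{y\in U_k}X_k(y)$ to each $X_1(a)$, drop $x_k$, and use induction.

Otherwise, let $Y$ be the set of elements of $U_k$ on which all the $f_l$ are defined. Apply Lemma 6 with $\eta=\varepsilon/2$. Consider a class $Y'$, with its index $s$ and its functions $e_l$. For $x_k\in Y'$, the $m$ equalities are equivalent to
$$f_s(x_k)=g_s(x_{i_s})\qquad\text{and}\qquad e_l(g_s(x_{i_s}))=g_l(x_{i_l})\ \text{ for all }l.$$
The equalities on the right do not mention $x_k$. Together with the conditions of $K$ that do not mention $x_k$, they define a cell $K'\subseteq D^{k-1}$.

Build the gates $W(z)=\bigvee\{X_k(y)\mid y\in Y',\ f_s(y)=z\}$, which have $O(n)$ wires in total. Apply the induction hypothesis to $K'$ with $\varepsilon/2$, feeding it $X_{i_s}(a)\wedge W(g_s(a))$ in place of $X_{i_s}(a)$. This input is 0 when $g_s(a)$ is undefined.

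The resulting outputs are the required disjunctions, restricted to $x_k\in Y'$. We take their disjunction over the $O(n^{\varepsilon/2})$ classes, for a total time of $O(n^{1+\varepsilon})$. ∎

### B.2 Guards

Given a graph $G$ on $D$, a *clique fact* is a fact whose elements are pairwise equal or adjacent in $G$. The *restricted evaluation* of $P$ proceeds as usual, but discards each derived fact that is not a clique fact.

**Lemma 17.** *Let $P$ be $\Gamma$-guarded, and let $G$ contain the guard graph of an instance. On this instance, the restricted evaluation derives the same clique facts as the usual one. In particular, they agree on Goal.*

*Proof.* Under condition 2 of Definition 1, an induction on derivations shows that every derived fact is a clique fact, so nothing is discarded.

Under condition 1, consider an assignment that satisfies the positive $\Gamma$-atoms of a body. It maps the atom of each intensional literal of that body to a clique fact. So only clique facts influence whether a rule applies. The claim follows by induction on the strata, and on the rounds within each stratum. ∎

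Now let $G$ be the guard graph of $I$. It is definable, and can be computed in time $O(|I|)$. Fix a degeneracy order, and let $N^+(u)$ be the set of the at most $d$ later neighbors of $u$.

**Lemma 18.** *There is a set $F$ of $O((d\log n)^6)$ definable partial functions, each computable in time $O(dn)$, such that the union of their graphs is $\{(u,v)\mid v\in N^+(u)\}$.*

*Proof.* For $U,W\in\mathcal U_d$, put $U'=\{v\in U\mid N^+(v)\cap W=\emptyset\}$. If $u\in W$ has exactly one neighbor in $U'$, let $f_{U,W}(u)$ be this neighbor. This function is definable with predicates for $U'$ and $W$.

If $v\in U'$ is a neighbor of $u\in W$, then $u\notin N^+(v)$, and so $v\in N^+(u)$. This gives one inclusion and the time bound. Conversely, given $v\in N^+(u)$, choose $W$ that contains $u$ and avoids $N^+(v)$, and choose $U$ that contains $v$ and avoids $N^+(u)\setminus\{v\}$. Then $f_{U,W}(u)=v$. ∎

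### B.3 Building provenance cycluits

*Proof of Theorem 13.* Rename the variables of each rule so that they are among $x_1,\dots,x_k$. Call an atom *local* if its relation is intensional or belongs to $\Gamma$. Nullary atoms that are not local are evaluated directly.

**Covering the assignments.** Apply Theorem 9, with a small exponent $\eta$, to each relation of positive arity in $\sigma\setminus\Gamma$. Apply it also to the relation $E$ of being equal or adjacent in $G$. This takes time $O(|I|+n^{1+\eta})$. If $k\geq2$, compute the set $F$ of Lemma 18.

We form cells in $D^k$ by making the following choices in all possible ways, and intersecting the chosen conditions:

- For each nonlocal atom over $x_1,\dots,x_k$, choose a cell of the cover for its relation, and impose it on the arguments of the atom.
- For each pair $i<j$, either choose a cell marked as disjoint from $E$ and impose it on $(x_i,x_j)$, or choose a *link*. A link is one of the conditions $x_i=x_j$, $x_j=f(x_i)$, or $x_i=f(x_j)$, with $f\in F$.

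These cells cover $D^k$. There are boundedly many atoms and fewer than $k^2/2$ pairs. So, for small enough $\eta$, there are $O(d^{3k^2}n^{\varepsilon/2})$ cells. On each of them, every nonlocal atom has a known truth value, and two variables have equal or adjacent values exactly when they are linked.

Let $V$ be a nonempty set of pairwise linked variables. A *source* of $V$ is a variable $x\in V$ such that each other $x'\in V$ is linked to it by $x'=x$ or by $x'=f(x)$. In a nonempty cell, every such $V$ has a source. Indeed, take any tuple of the cell, and choose the variable of $V$ with the earliest value. It is a source, because the functions of $F$ move strictly forward in the order. We may therefore discard every cell in which some $V$ has no source.

**Gates for facts.** We create a gate for each ground local atom used below, and for Goal, which is the output. The gate of an intensional atom is an OR-gate. The gate of a $\Gamma$-atom is an input if the atom belongs to $I$, and the constant 0 otherwise.

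For each $a\in D$, we also create a gate $\mathrm{Act}(a)$, which tests that $a$ is still in the active domain. It is 1 if $a$ occurs in a fact outside $\Gamma$. Otherwise, it is the disjunction of the inputs for the facts that contain $a$. These gates have total size $O(|I|)$.

**Gates for rules.** Consider a rule $\rho$ and a cell $K$. We skip this pair if a nonlocal literal of $\rho$ is false on $K$. We also skip it if the head or a positive local literal contains two unlinked variables. Otherwise, we delete from the body all nonlocal literals, and all negative local literals that contain two unlinked variables.

The variables of each remaining atom $A$, including the head, are now pairwise linked. Choose a source for them, taking $x_1$ if $A$ is nullary. Through the links, a value $a$ for this source determines a ground atom $A[a]$. If some function involved is undefined at $a$, then no tuple of $K$ gives the value $a$ to this source, and we ignore $A[a]$.

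Let $X_i(a)$ be the conjunction of the gates of the atoms $A[a]$, over all body literals with source $x_i$. Negative literals go through a NOT-gate. If $x_i$ occurs in the original rule, we add the conjunct $\mathrm{Act}(a)$.

Apply Proposition 12 to $K$ with $\varepsilon/2$, with the source of the head $B$ in the role of $x_1$. Wire each output $\mathrm{Out}(a)$ to the gate of $B[a]$.

**Correctness.** Assign the gates built for a rule to the stratum of its head. Each NOT-gate reads an input, a constant, or a gate of a lower stratum. So the cycluit is stratified.

Fix a valuation of the inputs, and let $J\subseteq I$ be the corresponding subinstance. Suppose that the gates of intensional atoms are given values, and that only clique facts are true. Consider an assignment in a cell $K$. If the pair $(\rho,K)$ was skipped, this assignment cannot derive a clique fact by $\rho$. If it was not skipped, then the head becomes a clique fact and the deleted literals are true.

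As the cells cover $D^k$, Proposition 12 now gives the following. The gate of an intensional fact receives a true wire exactly when this fact is a clique fact and follows from the true facts by one rule application over $\mathrm{dom}(J)$.

The circuits for the rules are acyclic, and are monotone in the atoms of the current stratum. By induction on the strata, the least fixpoints of the cycluit thus compute the restricted evaluation of $P$ on $J$. As $G$ contains the guard graph of $J$, Lemma 17 shows that the output is 1 exactly when $J\models P$.

**Cost.** Each pair $(\rho,K)$ takes time $O(|\rho|\,n+n^{1+\varepsilon/2})$. Equal ground atoms are identified with each other, and with the facts of $I$, by one radix sort in time linear in their total length. Computing $F$ takes time $O(d^7n\log^6n)$, and is needed only if $k\geq2$. The total is $O(|I|+d^{3k^2}|P|\,n^{1+\varepsilon})$. ∎

### B.4 Treelike instances

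*Proof of Proposition 5.* Take $\Gamma=\sigma$. From a tree decomposition [7], compute in linear time an order on $D$ and a supergraph $G$ of the Gaifman graph in which the later neighbors of each vertex form a clique of size at most $w$. Orient each edge forward. Call a partial function $f$ *$b$-short* if $f(v)$, when defined, is reachable from $v$ by at most $b$ arcs. We use short functions, for bounded $b$, in place of definable ones. They are closed under composition and restriction.

Suppose that $u$ and $v$ are reachable from $y$ by paths of total length at most $2b$, and that $u$ precedes $v$. We claim that $v$ is reachable from $u$ by at most $2b$ arcs. This is clear if $y=u$. Otherwise, both paths are nonempty, and their second vertices are equal or adjacent. Replacing $y$ by the earlier of these two vertices decreases the total length, so the claim follows by induction.

Now let $f_1,\dots,f_m$ be $b$-short. Classify $y$ by the index $s$ of the earliest value $f_s(y)$, and by the rank of each $f_l(y)$ among the at most $(w+1)^{2b}$ vertices within $2b$ arcs of $f_s(y)$. This proves Lemma 6 with $O(1)$ classes, in time $O(n)$, and with $2b$-short functions $e_l$. The proof of Proposition 12 then takes time $O(n)$.

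Let $F$ consist of the $w$ functions that map a vertex to its $j$-th later neighbor, for $1\leq j\leq w$. For each rule, form cells by choosing a link for each pair of variables that occur together in some atom, including the head. Impose no other conditions. This gives $O(1)$ cells per rule.

These cells contain every assignment that applies the rule in the restricted evaluation. Indeed, the extensional atoms are positive, the intensional body literals are guarded by them, and the head must become a clique fact. In each cell, all atoms are local and have pairwise linked variables. The construction of Appendix B.3 thus applies, with nothing to skip or delete, and takes time $O(|I|+|P|\cdot n)$. ∎

## C Proofs for Section 7 (Lower Bounds)

*Proof of Proposition 14.* Encode a binary word by a successor relation and by unary predicates for the letters and the two endpoints. Add the complete relation $\mathrm{All}=D\times D$. This relation is defined by a trivial formula, so the resulting class is monadically dependent, like the class of colored paths.

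Stratified Datalog expresses every polynomial-time property of such ordered structures [3, Section 17.4]. Adding to each body the atoms $\mathrm{All}(x,y)$, for all pairs of its variables, preserves the semantics and ensures both conditions of Definition 1. As $|I|=O(n^2)$, the time hierarchy theorem gives the claim. ∎

For Theorem 15, we recall the patterns of [15]. An *$r$-crossing of order $m$* has vertices $a_1,\dots,a_m$ and $b_1,\dots,b_m$, and disjoint $r$-vertex paths $\pi_{ij}$ for $i,j\leq m$. It comes in three kinds:

- In the *star* crossing, the first vertex of $\pi_{ij}$ is adjacent to $a_i$, and its last vertex is adjacent to $b_j$.
- The *clique* crossing further turns the neighborhood of each $a_i$ and of each $b_j$ into a clique.
- In the *half-graph* crossing, the first vertex of $\pi_{ij}$ is adjacent to all $a_{i'}$ with $i'\leq i$, and its last vertex is adjacent to all $b_{j'}$ with $j'\leq j$.

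The *layers* are the set of the $a_i$, the set of the $b_j$, and the set of the $l$-th vertices of the paths, for each $l\leq r$. A *flip* complements adjacency between, or within, some chosen layers. The *comparability grid* of order $m$ is the comparability graph of the product order on $\{1,\dots,m\}^2$.

By [15, Theorem 1.6], if a graph class is not monadically dependent, then there is $r\geq1$ such that, for every $m$, some member has an induced subgraph that is a flipped $r$-crossing of order $m$ or the comparability grid of order $m$.

*Proof of Theorem 15.* There are finitely many kinds and flips, and each pattern contains the smaller ones of the same kind and flip as induced subgraphs. As $\mathcal G$ is hereditary, it contains the patterns of all orders for one fixed kind and flip.

For a crossing, we color the layers. Adjacency between consecutive layers before the flip is then expressed by a literal. So a conjunction of literals states that a tuple $\mathbf p$ is one of the paths $\pi_{ij}$.

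For a comparability grid, we use the vertex set $\{0,\dots,m\}^2$. We put $a_i=(i,0)$, $b_j=(0,j)$, and $\pi_{ij}=(i,j)$, for $i,j\geq1$, and color these three sets. The adjacencies from the $a_i$ and the $b_j$ to the $\pi_{ij}$ are those of a half-graph 1-crossing. As we use no other adjacencies, we treat this case as a half-graph crossing.

Below, the colors restrict the variables $x$ to the $a_i$, the variables $y$ to the $b_j$, and the tuples $\mathbf p,\mathbf q$ to the paths. We write $i(\cdot)$ and $j(\cdot)$ for their indices. We color a path by coloring its first vertex.

**Testing equality of indices.** We construct an existentially quantified conjunction of literals $\mathrm{Row}(x,\mathbf p)$. It will imply $i(x)=i(\mathbf p)$, and will hold whenever $i(x)=i(\mathbf p)\in\{2,\dots,m-1\}$. For star and clique crossings, one literal suffices.

For half-graph crossings, literals express $i(x)\leq i(\mathbf p)$, $j(y)\leq j(\mathbf p)$, and their negations. As in reductions from grid tiling with inequalities [20], we force equality through a chain of inequalities. Give one new color to the paths $\pi_{h,h+1}$, and another to the paths $\pi_{h+2,h}$. Let $\mathrm{Row}(x,\mathbf p)$ state that there are $x'$, $y$, a path $\mathbf q$ of the first color, and a path $\mathbf q'$ of the second color, such that
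$$i(\mathbf q)<i(x)\leq i(\mathbf p)<i(x')\leq i(\mathbf q')\qquad\text{and}\qquad j(\mathbf q')<j(y)\leq j(\mathbf q).$$
These conditions give
$$i(x')\leq j(\mathbf q')+2\leq j(\mathbf q)+1=i(\mathbf q)+2\leq i(x)+1,$$
so $i(x)=i(\mathbf p)$. Conversely, if both indices equal $h\in\{2,\dots,m-1\}$, we take $x'=a_{h+1}$, $y=b_h$, $\mathbf q=\pi_{h-1,h}$, and $\mathbf q'=\pi_{h+1,h-1}$. We define $\mathrm{Col}(y,\mathbf p)$ symmetrically, with two more colors.

**The reduction.** We reduce from the problem of finding a clique of size $s$ in a graph $H$, whose vertex set we take to be $\{2,\dots,m-1\}$. Build the pattern with the colors above. Give the color Diag to $\pi_{ii}$ for each vertex $i$ of $H$, and the color Edge to $\pi_{ij}$ whenever $i$ and $j$ are adjacent in $H$.

The rule has variables $x_1,\dots,x_s$ and $y_1,\dots,y_s$. For all $l,l'\leq s$, its body requires a path $\mathbf p$ with $\mathrm{Row}(x_l,\mathbf p)$ and $\mathrm{Col}(y_{l'},\mathbf p)$. This path must have the color Diag if $l=l'$, and the color Edge otherwise.

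The diagonal conditions force $i(x_l)=j(y_l)$. The other conditions then state that these $s$ indices are pairwise adjacent in $H$. Conversely, any clique of size $s$ gives a satisfying assignment. The instance is a coloring of a graph of $\mathcal G$ by at most $r+8$ predicates, and it is built in polynomial time. The rule depends only on $s$. This is a parameterized reduction from Clique. ∎
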